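\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Draw}{Draw}
\DeclareMathOperator{\Filter}{Filter}
\DeclareMathOperator{\Guard}{Guard}
\DeclareMathOperator{\Open}{Open}
\DeclareMathOperator{\Switch}{Switch}
\DeclareMathOperator{\Steer}{Steer}
\DeclareMathOperator{\Branch}{Branch}

\title{On Splitting a Rumor into Many Cascades\\ under Random Cascade Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A false story often circulates as several articles, each spreading as its own cascade. We ask what a rumor gains from being split in this way when its seeds and the propagation probabilities stay fixed. We use the multi-cascade model of Tong, Wu and Du, with disjoint seed sets and an independent, uniformly random cascade priority at every user. There are three main results. First, against one positive cascade, splitting into $m$ versions multiplies the expected reach by a factor between $1$ and $m$. Every sequence of factors in these ranges occurs in some network, up to an arbitrarily small error. Second, against two positive cascades, the expected fractions $r_0$ and $r$ of users reached before and after a split satisfy $r\ge 2r_0-1$, and there is no other constraint. Any assignment of fractions to all the splits that obeys this inequality is approximated by a single network. In particular, two versions can lift a rumor from almost no users to almost all of them, or drop it from almost half to almost none. Third, against two positive cascades, the reach of the best split is NP-hard to approximate within any constant factor.
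\end{abstract}

\section{Introduction}
Misinformation is seldom a single message. Tong, Wu and Du [1] motivate their model of misinformation containment by a false story from the 2016 US election that was carried by more than twenty articles. They treat each article as a cascade, and they give each user a \emph{cascade priority}, a ranking that decides among cascades arriving at the same time. In their experiments, every user receives a random ranking.

This model raises a question that does not arise with only one cascade on each side: \emph{does the story do better as twenty articles than it would as one?} We keep the seeds of the rumor fixed and change only their grouping into cascades, which we call \emph{versions}. The users who hear some message, and the times at which they hear it, remain the same. Any difference therefore comes from the ties.

\begin{example}\label{ex:star}
Suppose that $m$ rumor seeds and one positive seed reach a user simultaneously, and that the user ranks the cascades uniformly at random. The unsplit rumor wins with probability $1/2$. Split into $m$ versions, it wins with probability $m/(m+1)$.
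\end{example}

The example suggests that splitting always helps and that its benefit soon saturates. Both statements are true when all users share one random ranking. When the rankings are independent, both can fail, and the way they fail depends on the number of positive cascades. Assuming disjoint seed sets and independent uniform priorities, we prove the following.

\begin{itemize}
\item Against one positive cascade, $m$ versions multiply the expected reach by a factor in $[1,m]$ (Theorem~\ref{thm:bounds}). Any prescribed factors $\rho_2\in[1,2],\dots,\rho_s\in[1,s]$ are approximated by one network (Theorem~\ref{thm:one}). For instance, twenty versions can give a gain of nearly twenty in a network where twenty-one versions give nearly no gain.

\item Against two positive cascades, we determine, up to an arbitrarily small error, all the ways in which the expected fraction of misinformed users can depend on the split (Theorem~\ref{thm:two}). If the unsplit rumor reaches at most half of the users, the fractions for all other splits can be prescribed freely.

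\item Against two positive cascades, it is NP-hard to tell whether every split reaches almost no users or some split reaches almost all of them (Theorem~\ref{thm:hard}).
\end{itemize}

These are worst-case results, and our networks are designed so that ties are frequent. The main step is to show that, once four cascades are present, a network of users who merely break ties at random can compute any function of the split and select the winning side accordingly.

\section{Related work}
\textbf{Competing cascades.} The independent cascade model and its description by live edges are due to Kempe, Kleinberg and Tardos [2]. Budak et al.\ [3] study a positive campaign competing with misinformation. Some competitive models settle a tie by copying a random nearest seed or a random predecessor [4], and splitting has no effect under such rules. Other rules for two cascades are discussed in [5]. The closest work is [1], from which we take the model, together with [6], where it is observed that the outcome can depend on which positive cascade a seed belongs to. Tong, Wang and Dong [7] study seed selection for one cascade among many. These papers are concerned with choosing seeds. To our knowledge, the possible effects of regrouping a fixed seed set have not been determined before.

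\textbf{Clones.} The sensitivity of random choice to duplicated alternatives was pointed out by Debreu [8]. In voting, Tideman [9] formulates independence of clones, and Elkind et al.\ [10] study cloning as a manipulation. Aziz et al.\ [11] show that a weighted voter can at most double the usual power indices by splitting into two identities. These results concern a single decision, whereas here each user's choice determines the alternatives offered to later users.

\textbf{Techniques.} Carrying a signal on a bundle of unreliable nodes is an idea of von Neumann [12]. Building conditionals from equality tests is modeled on the use of the dual discriminator in universal algebra [13]. The recursion in the proof of Theorem~\ref{thm:one} is the survival recursion of a critical branching process [14].

\section{Model and problem formulation}

\subsection{Model}
A network is a directed graph $G=(V,E)$ with $n$ nodes and a propagation probability $p_e$ on each edge. The cascades form a set $\C$ and have nonempty, pairwise disjoint seed sets. Seeds adopt their own cascade at time $0$. A node activated at time $t$ makes one attempt on each inactive out-neighbor at time $t+1$, which succeeds independently with the probability of the edge. A node reached by successful attempts permanently adopts the arriving cascade that it ranks highest. This is the model of [1].

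Unless stated otherwise, \emph{the priorities of the nodes are independent and uniformly random linear orders on $\C$}. Expectations are taken over both the priorities and the attempts.

We use an equivalent description. Declare each edge $e$ live independently with probability $p_e$. A node $v$ is activated at time $d(v)$, its distance from the set of all seeds along live edges. If $0<d(v)<\infty$, the \emph{parents} of $v$ are the nodes $u$ with $d(u)=d(v)-1$ and a live edge $(u,v)$. Their cascades do not depend on the priority of $v$. Hence $v$ adopts a uniformly random element of the \emph{set} of cascades held by its parents.

\subsection{Problem formulation}
There are $\ell\ge1$ positive cascades $P_1,\dots,P_\ell$, and the rumor has a seed set $S=\{z_1,\dots,z_s\}$ with $s\ge2$. A \emph{split} is a partition $\Pi$ of $S$. Each of its $|\Pi|$ blocks seeds one version of the rumor, so $|\C|=|\Pi|+\ell$. We write $\Pi_0$ for the split with one block. A node is \emph{$\M$-active} if it adopts any version, and $f(\Pi)$ is the expected number of $\M$-active nodes at the end of the diffusion.

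\begin{problem}[Effect of splitting]
Determine the possible values of the \emph{gains} $f(\Pi)/f(\Pi_0)$ and of the \emph{shares} $f(\Pi)/n$.
\end{problem}

\begin{problem}[Best split]\label{prob:best}
Given the network and all the seeds, find a split $\Pi$ that maximizes $f(\Pi)$.
\end{problem}

\section{Bounds}

\subsection{Special cases: homogeneous priority and unique paths}
We begin with two settings in which the intuition of Example~\ref{ex:star} is correct.

\begin{theorem}\label{thm:special}
Let $\Pi$ be a split into $m$ versions.
\begin{enumerate}
\item[(a)] If all nodes share one uniformly random priority, then
$f(\Pi_0)\le f(\Pi)\le \frac{m(\ell+1)}{m+\ell}\,f(\Pi_0)$.
\item[(b)] If the priorities are independent, $\ell=1$, and $G$ is acyclic with at most one directed path between any two nodes, then $f(\Pi)\le 2f(\Pi_0)$.
\end{enumerate}
\end{theorem}

The proof is in the supplementary material.

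\subsection{General case}
For a subset $U$ of all the seeds, consider the process with two cascades, the first seeded at $U$ and the second at all remaining seeds. Let $g(U)$ be the expected number of nodes that adopt the first.

\begin{lemma}\label{lem:merge}
If the seeds of a cascade $C\in\C$ lie in $U$, then the expected number of nodes adopting $C$ is at most $g(U)$.
\end{lemma}

\begin{proof}
Use the same live edges in both processes, so that each node has the same parents in both. We couple the choices in order of activation so that every node adopting $C$ also adopts the first cascade of the two-cascade process. This holds at the seeds.

Consider a later node $v$. If no parent holds $C$, then $v$ does not adopt $C$. If every parent holds $C$, then every parent holds the first cascade, and so does $v$. In the remaining case, $v$ adopts $C$ with probability at most $1/2$. Some parent holds the first cascade, so $v$ adopts that cascade with probability at least $1/2$. The coupling therefore extends to $v$.
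\end{proof}

\begin{theorem}\label{thm:bounds}
Under independent uniform priorities, every network and every split satisfy
\begin{equation}\label{eq:lower}
f(\Pi)\ \ge\ \ell f(\Pi_0)-(\ell-1)n .
\end{equation}
If $\ell=1$, then $f(\Pi_0)\le f(\Pi)\le|\Pi|\,f(\Pi_0)$.
\end{theorem}

\begin{proof}
Let $a\le n$ be the expected number of active nodes, which does not depend on the split, and let $S'$ be the set of positive seeds. Then $g(S)+g(S')=a$. Lemma~\ref{lem:merge} gives $f(\Pi_0)\le g(S)$. Applied to each positive cascade, it also gives
\[
a-f(\Pi)\le \ell\, g(S')\le \ell\,\bigl(a-f(\Pi_0)\bigr),
\]
which implies \eqref{eq:lower}. Applied to each version, it gives $f(\Pi)\le|\Pi|\,g(S)$. Finally, $g(S)=f(\Pi_0)$ when $\ell=1$.
\end{proof}

\section{Constructions}\label{sec:con}
We now construct networks that match Theorem~\ref{thm:bounds}. Throughout this section, $\ell\in\{1,2\}$ and each positive cascade has one seed. We write $c_i$ for the version seeded at $z_i$ and put $\omega=s+\ell$, so that $2\le|\C|\le\omega$. A \emph{pair} is a set of exactly two cascades.

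\subsection{Computing with ties}

\begin{definition}[Program]
A program works on registers that hold nonempty subsets of $\C$. It starts with the registers $\{c_1\},\dots,\{c_s\},\{P_1\},\dots,\{P_\ell\}$, performs a fixed sequence of instructions that does not depend on the split, and returns one register. Each instruction creates a register in one of three ways:
\begin{itemize}
\item the union $X\cup Y$ of two registers;
\item $\Draw(X)=\{x\}$, where $x$ is a fresh uniform sample from $X$;
\item $\Filter(Y,W)$, which equals $Y$ if $|Y|\ge2$ and equals $Y\cup W$ if $|Y|=1$.
\end{itemize}
\end{definition}

We identify a singleton with its element. The set $\C$ is available to a program, being the union of the initial registers.

\begin{lemma}\label{lem:sim}
Given a program with $L$ instructions and $\delta\in(0,1)$, one can construct, in time polynomial in $L$, $\omega$ and $1/\delta$, an acyclic network with all probabilities equal to $1$ and an output node $o$ with the following property. For every split, the cascade adopted by $o$ is within total variation distance $\delta$ of a uniform sample from the returned register. The seeds of this network have no in-edges.
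\end{lemma}

The proof is in the supplementary material. It simulates $\Filter$ by chains of ties. A cascade survives $d$ successive ties with probability $2^{-d}$ against one opponent, and with probability at most $3^{-d}$ against two or more. About $(5/2)^d$ parallel chains tell these cases apart.

Call an operation on registers \emph{computable} if, for every $\eta\in(0,1)$, some sequence of $\mathrm{poly}(\omega,1/\eta)$ instructions produces its value with probability at least $1-\eta$ on every input that meets the stated conditions. On other inputs the result may be any register. By the union bound, a polynomial number of calls to computable operations can all be made correct with the required probability. We therefore analyze each construction as if the earlier operations were exact.

The first operation admits new cascades only when a cascade from outside a given set is present.

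\begin{lemma}\label{lem:guard}
For $|B|\ge2$, the following operation is computable:
\[
\Guard(B,T,W)=
\begin{cases}
B & \text{if } T\subseteq B,\\
B\cup T\cup W & \text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
First let $T=\{x\}$. Start with $Z=W$, repeat the following round, and return $Z$:
\begin{align*}
a&\leftarrow\Draw(B),\\
u&\leftarrow\Draw\bigl(\Filter(\{x,a\},B)\bigr),\\
Z&\leftarrow B\cup\Filter(\{u,x\},Z)\cup\Filter(\{u,a\},Z).
\end{align*}
Suppose $x\notin B$. Then $a\ne x$, so $u\in\{x,a\}$, and one of the sets $\{u,x\}$ and $\{u,a\}$ is a singleton. Each round thus replaces $Z$ by $B\cup\{x\}\cup Z$, as required.

Suppose $x\in B$. When $a=x$, the sample $u$ is uniform on $B$. So in each round the event $a=x\neq u$ has probability $\frac1{|B|}(1-\frac1{|B|})\ge\frac1{2\omega}$. On this event, $\{u,x\}=\{u,a\}$ is a pair inside $B$, and $Z$ becomes $B$. It remains $B$ in all later rounds. Hence $O(\omega\log(2/\eta))$ rounds suffice.

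For general $T$, draw $O(\omega\log(\omega/\eta))$ samples $x$ from $T$, so that every element of $T$ is drawn with the required probability. Return the union of the sets $\Guard(B,\{x\},W)$.
\end{proof}

The second operation distinguishes three cascades from four.

\begin{lemma}\label{lem:open}
Suppose that $B$ is a pair or $\C$, and that $W\in\{B,\C\}$. Then the following operation is computable:
\[
\Open(B,T,W)=
\begin{cases}
\C & \text{if } T\not\subseteq B \text{ and } |W|\ge4,\\
B & \text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Run $K=\lceil(5/2)^d\rceil$ independent chains of the form
\[
x_0\leftarrow\Draw(T),\qquad x_i\leftarrow\Draw\bigl(\Guard(B,\{x_{i-1}\},W)\bigr)\quad(1\le i\le d).
\]
Let $Z$ be the set of their last elements, and return $\Guard(B,Z,W)$. A chain that enters $B$ stays in $B$. In particular, the result is $B$ if $T\subseteq B$.

Assume $T\not\subseteq B$, so that $B$ is a pair. If $x_{i-1}\notin B$, then $x_i$ is uniform on $W\cup\{x_{i-1}\}$.

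If $|W|\le3$, this set has exactly three elements, whether $W=B$ or $W=\C$. A chain then stays outside $B$ with probability $1/3$ at each step. So $Z\subseteq B$, and the result is $B$, except with probability at most $K3^{-d}\le2(5/6)^d$.

If $|W|\ge4$, then $W=\C$. A chain starts outside $B$ with probability at least $1/\omega$ and stays outside with probability $1-2/|\C|\ge1/2$ at each step. So $Z\not\subseteq B$, and the result is $\C$, except with probability at most $\exp(-(5/4)^d/\omega)$.

Both errors are small enough for some $d=O(\log(\omega/\eta))$, and $K$ is then polynomial.
\end{proof}

The results of $\Guard$ and $\Open$ always contain their first argument. The third operation can replace it altogether.

\begin{lemma}\label{lem:switch}
Suppose that $A$ is a pair or $\C$, and that $W\in\{A,\C\}$. Then the following operation is computable:
\[
\Switch(A,W,T)=
\begin{cases}
A & \text{if $|W|\le3$ and $A$ is a pair ($T$ may be any register),}\\
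T & \text{if $|W|\ge4$ and $T$ is a pair.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Start with $X=A$, repeat the following round, and return $X$:
\[
a\leftarrow\Draw(X),\quad b\leftarrow\Draw(X),\quad B\leftarrow\Filter(\{a,b\},X),\quad X\leftarrow\Open(B,T,W).
\]
If $X$ is a pair, then $B=X$. If $X=\C$, then $B$ is a pair or $\C$, and it equals any given pair with probability at least $2/\omega^2$.

In the first case of the lemma, every round has $B=A$ and leaves $X=A$. In the second case $W=\C$, and $X$ is always a pair or $\C$. A round leaves $T$ unchanged, sends every other pair to $\C$, and sends $\C$ to $T$ with probability at least $2/\omega^2$. Hence $O(\omega^2\log(2/\eta))$ rounds suffice.
\end{proof}

\begin{lemma}\label{lem:branch}
Suppose that $|\C|\ge4$ and that $A_0$ and $A_1$ are pairs. For any $i$ and $j$, the operation $\Branch_{ij}(A_1,A_0)$, which equals $A_1$ if $c_i=c_j$ and $A_0$ otherwise, is computable.
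\end{lemma}

\begin{proof}
For a pair $T$, put $\Steer(Y,T)=\Switch(Y,Y,T)$. This equals $Y$ if $Y$ is a pair and equals $T$ if $Y=\C$. Let $Y=\Filter(\{c_i,c_j\},\C)$, and for $1\le h\le s$ let
\[
Q_h=\{c_h,P_1\},\qquad E_h=\Steer(Y,Q_h),\qquad N_h=\Steer\bigl(\Guard(Q_h,E_h,\C),\,A_0\bigr).
\]
With $Z=N_1\cup\dots\cup N_s$, return $\Steer\bigl(\Guard(A_0,Z,\C),\,A_1\bigr)$.

If $c_i=c_j$, then $Y=\C$, so $E_h=N_h=Q_h$ for all $h$. There are at least two versions, because $|\C|\ge4$ and $\ell\le2$. Therefore $|Z|\ge3$, so $Z\not\subseteq A_0$, and the result is $A_1$.

If $c_i\ne c_j$, then $E_h=Y=\{c_i,c_j\}$. This pair is not contained in $Q_h$, which has only one version. Hence $N_h=A_0$ for all $h$, and the result is $A_0$.
\end{proof}

These operations combine into our main tool.

\begin{lemma}\label{lem:select}
Fix $s$ and any function $\beta$ from the splits to $\{0,1\}$. Let $A$, $A_0$ and $A_1$ be registers that hold pairs under every split. Then $\mathrm{poly}(1/\eta)$ further instructions produce, for every split $\Pi$ and with probability at least $1-\eta$, the pair $A$ if $|\C|\le3$ and the pair $A_{\beta(\Pi)}$ if $|\C|\ge4$.
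\end{lemma}

\begin{proof}
A split is determined by the outcomes of the tests $c_i=c_j$, so $\beta$ is computed by a decision tree on these tests. Label its leaves by $A_0$ or $A_1$, and evaluate it from the leaves to the root with one call to $\Branch$ at each internal node. The resulting register $D$ equals $A_{\beta(\Pi)}$ when $|\C|\ge4$. Return $\Switch(A,\C,D)$. When $|\C|\le3$, this is $A$ regardless of $D$.
\end{proof}

We apply the lemma with the following pairs. Let $Q=\{c_1,P_1\}$. Compute $R$ by starting from $R=Q$ and setting $R\leftarrow\Filter(\{c_1,c_i\},R)$ for $i=2,\dots,s$. Then $R$ is a pair of versions if $\Pi\ne\Pi_0$, and $R=Q$ if $\Pi=\Pi_0$.

We also need to mix programs. Given $J$ programs and weights $\lambda_j\ge0$ with sum $1$, build their networks by Lemma~\ref{lem:sim}, with common seeds and otherwise disjoint nodes. Attach $\lfloor\lambda_jN\rfloor$ new leaves to the $j$th output node by edges of probability $1$. Let $n_0$ be the number of the other nodes, and let $q_j(\Pi)$ be the probability that the $j$th output node is $\M$-active. Then
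\begin{equation}\label{eq:mix}
\Bigl|f(\Pi)-N\sum_j\lambda_jq_j(\Pi)\Bigr|\le n_0+J,\qquad |n-N|\le n_0+J .
\end{equation}

\subsection{Two positive cascades}

\begin{theorem}\label{thm:two}
Let $\ell=2$ and $s\ge2$, with independent uniform priorities. Let a number $r(\Pi)\in[0,1]$ be given for each split of $s$ seeds. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$, there is a network in which $|f(\Pi)/n-r(\Pi)|\le\epsilon$ for all $\Pi$.
\item[(b)] $r(\Pi)\ge2r(\Pi_0)-1$ for all $\Pi$.
\end{enumerate}
For fixed $s$, the network in (a) can be chosen acyclic, with all probabilities equal to $1$ and with $\mathrm{poly}(1/\epsilon)$ nodes.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:lower} shows that (a) implies (b). For the converse, call a table $r$ \emph{basic} if it is identically $1$, or if $r(\Pi_0)\in\{0,\frac12\}$ and all its other entries lie in $\{0,1\}$.

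Every table satisfying (b) is a convex combination of basic tables. If $r(\Pi_0)\le\frac12$, it lies in a box whose vertices are basic. If $r(\Pi_0)=1$, it is identically $1$. Otherwise put $t=2r(\Pi_0)-1\in(0,1)$ and write $r=t+(1-t)r'$. Then $r'(\Pi_0)=\frac12$, and (b) ensures that all entries of $r'$ lie in $[0,1]$.

Each basic table is realized by a program, in the sense that a uniform sample from the returned register is a version with probability $r(\Pi)$, up to an error $\eta$. For the constant table, return $\{c_1\}$. For the others, apply Lemma~\ref{lem:select} with
\[
A_0=\{P_1,P_2\},\qquad A_1=R,\qquad
A=\begin{cases}\{P_1,P_2\}&\text{if } r(\Pi_0)=0,\\ Q&\text{if } r(\Pi_0)=\frac12,\end{cases}
\]
and with $\beta(\Pi)=r(\Pi)$ for $\Pi\ne\Pi_0$. This works because $|\C|\le3$ exactly when $\Pi=\Pi_0$.

Now mix these programs with $\eta=\delta=\epsilon/4$. For fixed $s$, their number $J$ is bounded and $n_0$ is polynomial in $1/\epsilon$. By \eqref{eq:mix}, some $N=O((n_0+J)/\epsilon)$ gives (a).
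\end{proof}

\begin{corollary}\label{cor:two}
Let $\ell\ge2$ and $\epsilon>0$. There is a network in which splitting the rumor into two versions raises its share from at most $\epsilon$ to at least $1-\epsilon$. There is another in which it lowers the share from at least $\frac12-\epsilon$ to at most $\epsilon$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:two} with $s=2$ to the tables $(0,1)$ and $(\frac12,0)$. If $\ell>2$, give the further positive cascades isolated seeds and take $N$ large.
\end{proof}

\begin{remark}
The two sides play symmetric roles, so these results also apply to the defender. Suppose that one positive cascade exists and that new positive seeds have been chosen. They can join the existing cascade or, as in [1], start a new cascade $P_*$. Against one misinformation cascade, starting $P_*$ is never worse in expectation, by Theorem~\ref{thm:bounds}. Against two, it can lower the share of misinformation from nearly $1$ to nearly $0$, or raise it from about $\frac12$ to nearly $1$. This follows from the networks of Corollary~\ref{cor:two}, in which every node is activated.
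\end{remark}

\subsection{One positive cascade}

\begin{theorem}\label{thm:one}
Let $\ell=1$ and $s\ge2$, with independent uniform priorities. For real numbers $\rho_2,\dots,\rho_s$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$, there is a network with $s$ rumor seeds in which $|f(\Pi)/f(\Pi_0)-\rho_{|\Pi|}|\le\epsilon$ for all $\Pi\ne\Pi_0$.
\item[(b)] $1\le\rho_m\le m$ for $2\le m\le s$.
\end{enumerate}
In particular, the supremum over all networks of the gain from $m$ versions is exactly $m$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:bounds} shows that (a) implies (b). For the converse, put $\rho_1=1$. By (b), the vector $\rho$ is a convex combination of vectors $v$ with $v_m\in\{1,m\}$ for $1\le m\le s$. We give a program for each such $v$.

\textbf{Choosing the versions.} Apply Lemma~\ref{lem:select} with $A_0=Q$ and $A_1=R$, with $A=Q$ if $v_2=1$ and $A=R$ if $v_2=2$, and with $\beta(\Pi)=1$ exactly when $v_{|\Pi|}>1$. Here $|\C|=|\Pi|+1$. So the resulting pair $D$ is $Q$ if $v_{|\Pi|}=1$, and is a pair of versions otherwise. The register $X=\Guard(Q,D,\C)$ is then $Q$ or $\C$, respectively. In both cases it contains exactly $v_{|\Pi|}$ versions.

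\textbf{The tournament.} Draw $2^k$ independent samples from $X$, and let them play a knockout tournament with $k$ rounds. A match between $a$ and $b$ produces
\[
\Draw\bigl(\Filter(\{a,b\},\{P_1\})\bigr).
\]
Return the outcome of the final match.

\textbf{Analysis.} Fix a version $c\in X$. Let $x_0=1/|X|$, and let $x_t$ be the probability that a match in round $t$ produces $c$. A match produces $c$ with probability $1/2$ if at least one of its two inputs is $c$, and never otherwise. The inputs are independent, so
\[
x_{t+1}=\tfrac12\bigl(1-(1-x_t)^2\bigr)=x_t-\tfrac12x_t^2 .
\]
Thus $x_t$ decreases to $0$, and $1/x_{t+1}-1/x_t=1/(2-x_t)\to\frac12$. It follows that $kx_k\to2$, whatever the value of $x_0>0$. The final outcome is therefore a version with probability $(v_{|\Pi|}+o(1))\cdot2/k$ as $k\to\infty$.

This estimate remains true for the output node if we take $\eta=\delta=k^{-2}$. Mix the programs with the weights that represent $\rho$, and take $N\ge k^2(n_0+J)$. By \eqref{eq:mix},
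\[
f(\Pi)=\bigl(\rho_{|\Pi|}+o(1)\bigr)\,\frac{2N}{k}
\]
for each of the finitely many splits, including $\Pi_0$. Statement (a) follows for large $k$.
\end{proof}

\section{Hardness result}
The operations of Section~\ref{sec:con} have length polynomial in the number of seeds, so they also yield a reduction.

\begin{theorem}\label{thm:hard}
Let $\ell=2$, with independent uniform priorities, and fix $\epsilon\in(0,\frac12)$. It is NP-hard to distinguish networks in which $f(\Pi)\le\epsilon n$ for every split from networks in which $f(\Pi)\ge(1-\epsilon)n$ for some split into two versions. Consequently, the optimal value of Problem~\ref{prob:best} is NP-hard to approximate within any constant factor.
\end{theorem}

\begin{proof}
Take a 3-SAT formula with $t$ variables, and let $s=t+2$. A split defines the assignment in which variable $i$ is true exactly when $c_i=c_{t+1}$. Every assignment arises from a split into two versions: group $z_{t+1}$ with the true variables and $z_{t+2}$ with the false ones.

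Start with $D=R$ and process the clauses in turn. For each clause, set $D'=\{P_1,P_2\}$. For each of its literals, use one call to $\Branch$ to replace $D'$ by $D$ if the literal is true and to keep $D'$ otherwise. Then set $D=D'$. After the last clause, return $\Switch(\{P_1,P_2\},\C,D)$.

The returned register is $R$ if $\Pi\ne\Pi_0$ and the assignment of $\Pi$ satisfies the formula. Otherwise it is $\{P_1,P_2\}$. The program has polynomial length when its total error probability is $\epsilon/4$. Lemma~\ref{lem:sim} with $\delta=\epsilon/4$ and \eqref{eq:mix} with $J=1$ now give the required network in polynomial time.
\end{proof}

\section{Conclusion}
We have studied the effect of splitting a rumor when users have independent uniform cascade priorities. One positive cascade confines the gain from $m$ versions to $[1,m]$, and gains that depend only on the number of versions obey no further constraint. Against two positive cascades, the only constraint on the shares is $r(\Pi)\ge2r(\Pi_0)-1$, so that both the gain and the loss can be arbitrarily large factors. For three or more positive cascades these extremes persist, but we have not determined the exact set of attainable shares. Theorem~\ref{thm:special} shows that large gains against one positive cascade require priorities that differ between users and paths that separate and meet again. How large the effect is in real networks remains an empirical question.

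\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

[1] G. Tong, W. Wu, and D.-Z. Du. ``On misinformation containment in online social networks.'' In Proc.\ of NeurIPS, 2018. arXiv:1809.06486.

[2] D. Kempe, J. Kleinberg, and \'E. Tardos. ``Maximizing the spread of influence through a social network.'' In Proc.\ of SIGKDD, 2003.

[3] C. Budak, D. Agrawal, and A. El Abbadi. ``Limiting the spread of misinformation in social networks.'' In Proc.\ of WWW, 2011.

[4] T. Carnes, C. Nagarajan, S. M. Wild, and A. van Zuylen. ``Maximizing influence in a competitive social network: a follower's perspective.'' In Proc.\ of ICEC, 2007.

[5] W. Chen, L. V. S. Lakshmanan, and C. Castillo. \emph{Information and Influence Propagation in Social Networks.} Morgan \& Claypool, 2013.

[6] G. Tong, W. Wu, and D.-Z. Du. ``Distributed rumor blocking with multiple positive cascades.'' IEEE Transactions on Computational Social Systems 5.2 (2018): 468--480.

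[7] G. Tong, R. Wang, and Z. Dong. ``On multi-cascade influence maximization: model, hardness and algorithmic framework.'' arXiv:1912.00272 (2019).

[8] G. Debreu. Review of R. D. Luce, \emph{Individual Choice Behavior.} American Economic Review 50 (1960): 186--188.

[9] T. N. Tideman. ``Independence of clones as a criterion for voting rules.'' Social Choice and Welfare 4 (1987): 185--206.

[10] E. Elkind, P. Faliszewski, and A. Slinko. ``Cloning in elections: finding the possible winners.'' Journal of Artificial Intelligence Research 42 (2011): 529--573.

[11] H. Aziz, Y. Bachrach, E. Elkind, and M. Paterson. ``False-name manipulations in weighted voting games.'' Journal of Artificial Intelligence Research 40 (2011): 57--93.

[12] J. von Neumann. ``Probabilistic logics and the synthesis of reliable organisms from unreliable components.'' In \emph{Automata Studies}, Princeton University Press, 1956.

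[13] E. Fried and A. F. Pixley. ``The dual discriminator function in universal algebra.'' Acta Scientiarum Mathematicarum (Szeged) 41 (1979): 83--100.

[14] K. B. Athreya and P. E. Ney. \emph{Branching Processes.} Springer, 1972.

\endgroup

\section*{Supplementary material}
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:special}}
It suffices to fix the live edges and prove each inequality for the probability that a given active node $v$ is $\M$-active.

\paragraph{Homogeneous priority.} We use the following fact from the supplementary material of [1]. If all nodes have the same priority, then $v$ adopts the highest-ranked cascade among those that have a seed at distance $d(v)$ from $v$ along live edges.

Suppose that, under $\Pi$, these cascades consist of $i$ versions and $j$ positive cascades. If $i=0$, both probabilities are $0$. Otherwise they are $i/(i+j)$ under $\Pi$ and $1/(1+j)$ under $\Pi_0$. Their ratio $i(1+j)/(i+j)$ is nondecreasing in both $i\ge1$ and $j\ge0$. It therefore lies between $1$ and $m(\ell+1)/(m+\ell)$.

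\paragraph{Unique paths.} Let $x_v$ and $y_v$ be the probabilities that $v$ is $\M$-active under $\Pi$ and under $\Pi_0$. We show that $x_v\le2y_v$ by induction on $d(v)$. At a seed, $x_v=y_v$.

Let $v$ have parents $u_1,\dots,u_h$. Since paths are unique, no node is an ancestor of two parents, and no parent is an ancestor of another. The cascades of the parents are therefore independent. Let $H$ be the number of $\M$-active parents under $\Pi$. If $H<h$, then the positive cascade reaches $v$, so $v$ is $\M$-active with conditional probability at most $H/(H+1)\le1-2^{-H}$. Hence
\begin{align*}
x_v&\le 1-\E\bigl[2^{-H}\bigr]+2^{-h}\Pr[H=h]\\
&=1-\prod_i\Bigl(1-\frac{x_{u_i}}2\Bigr)+\prod_i\frac{x_{u_i}}2\\
&\le 1-\prod_i(1-y_{u_i})+\prod_i y_{u_i}\ =\ 2y_v .
\end{align*}
The last equality holds because, with two cascades, $v$ is $\M$-active with probability $0$, $\frac12$ or $1$ according as none, some but not all, or all of its parents are. \qed

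\subsection{Proof of Lemma~\ref{lem:sim}}
\paragraph{The graph.} We represent a register by a set of nodes, called its \emph{bundle}. The \emph{value} of a bundle is the set of cascades that its nodes adopt. The initial bundles are the individual seeds. A \emph{gate} on a set of nodes is a new node with an edge from each of them.

Number the seeds $0$ and the gates $1,2,\dots$ in order of creation. At the end of the construction, replace each edge from a node numbered $i$ to gate $j$ by a path of $j-i$ edges. Give every edge probability $1$. Then gate $j$ is activated at time $j$, by all its inputs simultaneously. Conditionally on the cascades of all earlier gates, it adopts a uniform element of the set of cascades of its inputs.

\paragraph{The instructions.} A union is represented by the union of two bundles, and $\Draw$ by a single gate. Both simulations are exact. The output node $o$ is a gate on the bundle of the returned register.

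For $\Filter(Y,W)$, create $K=\lceil(5/2)^d\rceil$ chains $w_0,\dots,w_d$. Here $w_0$ is a gate on the bundle of $W$, and $w_i$ is a gate on the bundle of $Y$ together with $w_{i-1}$. The new bundle consists of the bundle of $Y$ and the last nodes of the $K$ chains. Its value contains $Y$ and is contained in $Y\cup W$.

\paragraph{Analysis.} Condition on the cascades of all gates created before this instruction. The chains are then independent. Once a node of a chain adopts a cascade in $Y$, so do all later nodes of that chain. Hence, for each $c\in W\setminus Y$,
\[
\Pr[w_d\text{ adopts }c]=\frac1{|W|}\,(|Y|+1)^{-d}.
\]
If $|Y|\ge2$, the new value differs from $Y$ with probability at most $K3^{-d}\le2(5/6)^d$. If $|Y|=1$, it differs from $Y\cup W$ with probability at most
\[
\omega\bigl(1-2^{-d}/\omega\bigr)^K\le\omega\exp\bigl(-(5/4)^d/\omega\bigr).
\]
Both bounds are at most $\delta/L$ for some $d=O(\log(L\omega/\delta))$.

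Couple the program with the network by using the same samples until a simulated $\Filter$ first takes a wrong value. The probability that this ever happens is at most $\delta$, which gives the bound on the total variation distance. There are at most $LK(d+1)+1$ gates. The network, including the subdivided edges, therefore has polynomial size and can be constructed in polynomial time. \qed

\end{document}
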